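# Ellipsoïdes maximaux d'exclusion : l'ordre exact de l'écart de généralisation

Claude

*Autonomous unpublished manuscript*

Janvier 2027

**Résumé**

Nous déterminons, à une constante universelle près, l'écart de généralisation dans le pire cas de l'algorithme $ME^2$ de Metzler et al., qui apprend un ellipsoïde excluant $n$ exemples négatifs de $\mathbb R^d$. Les bornes issues de la stabilité uniforme, y compris les plus récentes, deviennent triviales quand la régularisation tend vers zéro. Nous montrons que 1) l'apprentissage de la métrique coûte au plus $O(d/n)$, quelles que soient la régularisation et la distribution, bien que cette métrique ait $d(d+1)/2$ paramètres, et que 2) la borne obtenue est optimale en tous les paramètres à la fois.

**Mots-clef :** Apprentissage de métrique, bornes en généralisation, données déséquilibrées.

## 1 Introduction

When positive examples are very rare, as in fraud detection, one can describe the minority class by surrounding each of its members with a region that contains few negatives. The algorithm $ME^2$ (Maximum Excluding Ellipsoids) of Metzler et al. [MBB+18a, MBB+18b] follows this idea. From a positive center and $n$ negatives in $\mathbb R^d$, it learns a Mahalanobis matrix $\mathbf M$ and a radius parameter $R\le B$. Two weights $\lambda$ and $\mu$ regularize the shape and the size of the ellipsoid.

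The main theorem of [MBB+18a] bounds the gap between the true and empirical hinge risks by uniform stability. That bound grows like $1/\min(\lambda,\mu)$, while the experiments of the same paper explore values of $\lambda$ down to $10^{-6}$. Stability bounds have since been brought to their optimal form [NN26a, NN26b, Dew26]. This does not remove the difficulty, because $ME^2$ is really unstable when $\lambda$ is small. Counting parameters avoids $\lambda$, but needs a sample size of order $d^2$.

In this paper, we find the exact order of the worst-case gap. Define

$$\nu=\min\{1,\,2\mu B\},\qquad D=\max\Big\{1,\ \min\Big\{d,\ \frac{\nu B}{2\lambda}\Big\}\Big\}.\tag{1}$$

For all $n,d,B,\lambda,\mu$ and all $\delta\le1/5$, we prove that the worst-case gap at confidence $1-\delta$ is, up to universal constants,

$$B\,\min\Big\{1,\ \frac{D+\ln(1/\delta)}{n}+\sqrt{\frac{\nu\ln(1/\delta)}{n}}\Big\}.\tag{2}$$

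The upper bound (Theorem 2) makes no assumption on the distribution, and adapts to a small variance or a small training error. Since $D\le d$, a sample size **linear in the dimension** suffices for **any amount of regularization**. The lower bound (Theorem 3) is attained by $ME^2$ itself, for every value of the parameters.

Section 2 reviews the known guarantees and the origin of our tools. Section 3 recalls the optimization problem and the form of its solution. We prove the upper bound in Section 4 and the lower bound in Section 5. Section 6 lists what remains open, and two technical proofs are placed in the appendix.

## 2 Known Guarantees for Learned Ellipsoids

Write $L$ and $\hat L_S$ for the true and empirical risks of the learned ellipsoid. Building on [BE02], Metzler et al. state the following result.

**Theorem 1 ([MBB+18a], Thm 2)** *Assume that the center and the data have norm at most $B$. For some constant $\kappa>0$, with probability at least $1-\delta$,*

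$$L\le\hat L_S+\frac{4\max(1,4B^2)^2}{n\kappa\min(\mu,\lambda)}+\Big(\frac{8\max(1,4B^2)^2}{\kappa\min(\mu,\lambda)}+B+4B^2\sqrt{\frac{\mu B^2}{\lambda}+d}\Big)\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

The inequality of [BE02] was improved in [FV19, BKZ20], and the last factor $\ln n$ was removed in [NN26a]. The strongest version we know is in [NN26b]. For an algorithm with uniform stability $\gamma$ and a loss in $[0,B]$, and for $\delta\le1/e$, it gives with probability at least $1-\delta$

$$|L-\hat L_S|\le C\Big(\gamma\ln\frac1\delta+\sqrt{\frac{\mathrm{Var}(\ell)\ln(1/\delta)}{n}}+\frac{B\ln(1/\delta)}{n}\Big).\tag{3}$$

Here $C$ is universal and $\mathrm{Var}(\ell)$ is the variance of the learned loss at a fresh point. The first term cannot be improved for general stable algorithms [Dew26, NN26b]. For $ME^2$, our theorem implies (3), and it remains informative when $\gamma$ is of order $B$.

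Other approaches have different limits. Uniform bounds for metric learning [VB15] restrict the norm of the matrix and of the data. The pseudo-dimension of our loss class is $O(d^2)$, which gives a gap $O(Bd/\sqrt n)$. The results of [CG21] depend on a count of violated or active constraints, and concern the probability of violation rather than the hinge risk.

Our proof borrows three ideas.

- The sum of the dual variables weighted by the kernel diagonal controls the leave-one-out error of kernel machines [JH99, Zha03].
- Hanneke and Kontorovich [HK26] obtain a sharp bound on the classification error of the hard-margin SVM by counting deletion sets. We take from them the covariance identity given by the optimality conditions, the entropy induction, and the passage from deletion sets to moments. Our Lemma 3 is a weighted variant, proved with a different potential, which allows soft margins and features of arbitrary norms.
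- Localization around the population minimizer is classical [BBM05, SSS08].

The ingredients specific to $ME^2$ are two estimates in which $\lambda$ and $\mu$ cancel (Lemma 2), a splitting of the loss along the population dual variables that keeps the coefficient of $\hat L_S$ equal to one, and the lower bound.

## 3 Problem Formulation

Fix a center $c\in\mathbb R^d$ and $B,\lambda,\mu>0$. The sample $S=(x_1,\dots,x_n)$ is drawn i.i.d. from an arbitrary distribution $P$ on $\mathbb R^d$. We always write $y=x-c$. The algorithm $ME^2$ solves

$$\min_{\mathbf M\succeq0,\ 0\le R\le B}\ F_S(\mathbf M,R)=\frac1n\sum_{i=1}^n\big[R-y_i^T\mathbf My_i\big]_++\mu(B-R)^2+\lambda\|\mathbf M-\mathbf I\|_F^2.\tag{4}$$

This is Problem 2 of [MBB+18a] with the slack variables eliminated, and $[R-y^T\mathbf My]_+$ is the loss used in the proofs of that paper.

Let $\mathcal H$ be the Euclidean space of pairs made of a symmetric matrix and a real number. We identify $(\mathbf M,R)$ with a vector $u\in\mathcal H$, and define a feature map $\phi$, by

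$$u=\big(\sqrt{2\lambda n}\,(\mathbf M-\mathbf I),\ \sqrt{2\mu n}\,(B-R)\big),\qquad\phi(x)=\Big(\frac{yy^T}{\sqrt{2\lambda n}},\ \frac1{\sqrt{2\mu n}}\Big).$$

Note that $\langle\phi(x),\phi(x')\rangle>0$ for all $x,x'$. The residual and the loss are

$$r_u(x)=R-y^T\mathbf My=B-\|y\|^2-\langle u,\phi(x)\rangle,\qquad\ell_u(x)=[r_u(x)]_+.$$

We write $Pf$ and $P_nf$ for the true and empirical means of a function $f$. Thus $L(u)=P\ell_u$, $\hat L_S(u)=P_n\ell_u$ and $nF_S(u)=\frac12\|u\|^2+nP_n\ell_u$. The population objective $F$ is defined by $nF(u)=\frac12\|u\|^2+nP\ell_u$.

Let $\mathcal U$ be the convex set $\{u:\mathbf M\succeq\mathbf I,\ 0\le R\le B\}$. For $u\in\mathcal U$ we have $0\le\ell_u\le B$ everywhere. Let $\partial(r)$ be the subdifferential of the hinge, equal to $\{0\}$, $[0,1]$ or $\{1\}$ when $r<0$, $r=0$ or $r>0$.

The closed form found in [MBB+18a] holds for the population as well as for the sample.

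**Lemma 1** *Let $\pi$ be a measure of mass $n$ on $\mathbb R^d$. The function $\Phi(u)=\frac12\|u\|^2+\int\ell_u\,d\pi$ has a unique minimizer $u$ on $\mathcal H$, and $u\in\mathcal U$. There is a measurable function $a$, vanishing where $\|y\|^2>B$, such that $a(x)\in\partial(r_u(x))$ for all $x$ and $u=\int a\phi\,d\pi$. In other words,*

$$\mathbf M=\mathbf I+\frac1{2\lambda n}\int a\,yy^T\,d\pi,\qquad B-R=\frac1{2\mu n}\int a\,d\pi.\tag{5}$$

**Proof 1** First restrict $\pi$ to the ball $\{\|y\|^2\le B\}$, on which $\phi$ is bounded. The restricted objective is finite and strongly convex. At its minimizer $u$, subdifferentiation under the integral gives a function $a$ on the ball with $a\in\partial(r_u)$ and $u=\int a\phi\,d\pi$. Hence $\mathbf M\succeq\mathbf I$ and $R\le B$.

If $R<0$, then $r_u<0$ everywhere, so $a=0$ and $R=B$, a contradiction. Thus $u\in\mathcal U$. Outside the ball we have $r_u<0$, and we set $a=0$ there.

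For every $v\in\mathcal H$, we now have $\ell_v\ge\ell_u-a\langle v-u,\phi\rangle$ on all of $\mathbb R^d$. Integrating gives $\Phi(v)\ge\Phi(u)+\frac12\|v-u\|^2$. □

With $\pi=nP_n$ we obtain the solution $\hat u$ of (4). With $\pi=nP$ we obtain the minimizer $u^*$ of $F$. Without an argument, $L$ and $\hat L_S$ are evaluated at $\hat u$.

## 4 Generalization Guarantees

We first explain why stability is not enough and introduce the quantity that replaces it. We then prove a risk bound up to a constant factor, and use it to obtain the sharp bound.

### 4.1 Uniform Stability and Effective Dimension

**Definition 1 ([BE02], replacement form)** *An algorithm has uniform stability $\gamma$ if replacing one training example changes its loss at any point by at most $\gamma$.*

Fix a point $x^\circ$ with $\|x^\circ-c\|^2=B$. Its loss is zero on $\mathcal U$. Its multiplier in any sample is zero too, since a positive multiplier would give $r_{\hat u}(x^\circ)=-\langle\hat u,\phi(x^\circ)\rangle<0$.

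A sample of $n$ copies of $x^\circ$ therefore gives $\hat u=0$. Replace one copy by a point $x$ with $\|y\|^2=B/2$. The loss at $x$ moves from $B/2$ to $[B/2-\|\phi(x)\|^2]_+$. So any stability constant of $ME^2$ satisfies

$$\gamma\ge\min\Big\{\frac B2,\ \frac{B^2}{8\lambda n}+\frac1{2\mu n}\Big\}.\tag{6}$$

In particular, the right-hand side of (3) is at least of order $B$ when $\lambda\le B/n$.

A single example can thus have a large influence. The next lemma shows that the total influence of the examples is always small. For $u\in\mathcal U$, set

$$T(u)=B-R+R\,\mathrm{tr}(\mathbf I-\mathbf M^{-1}).$$

The trace is a soft count of the directions in which the ball has been flattened.

**Lemma 2** *In the setting of Lemma 1:*

1. $\int a\,d\pi\le\nu n$ *and* $\int\ell_u\,d\pi\le\nu Bn$;
2. $\int a\|\phi\|^2\,d\pi\le T(u)\le BD$;
3. $\int a\langle v,\phi\rangle^2\,d\pi\le B\|v\|^2$ *for every* $v\in\mathcal H$.

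**Proof 2** *Item 1.* We have $a\le1$, and $\int a\,d\pi\le2\mu Bn$ by (5). Moreover $\ell_u=a\ell_u\le aB$.

*Item 2.* Where $a>0$ we have $y^T\mathbf My\le R$. The Cauchy–Schwarz inequality then gives

$$\|y\|^4\le(y^T\mathbf My)(y^T\mathbf M^{-1}y)\le R\,y^T\mathbf M^{-1}y.$$

Using (5), we get

$$\int a\|\phi\|^2d\pi=B-R+\frac1{2\lambda n}\int a\|y\|^4d\pi\le B-R+R\,\mathrm{tr}\big(\mathbf M^{-1}(\mathbf M-\mathbf I)\big)=T(u).$$

The trace of $\mathbf I-\mathbf M^{-1}$ is at most $d$. It is also at most

$$\mathrm{tr}(\mathbf M-\mathbf I)=\frac1{2\lambda n}\int a\|y\|^2d\pi\le\frac{\nu B}{2\lambda}.$$

Hence $T(u)\le B-R+RD\le BD$.

*Item 3.* We apply Schur's test to the positive function $K(x,x')=\langle\phi(x),\phi(x')\rangle$. Where $a(x)>0$ we have $r_u(x)\ge0$, so

$$\int K(x,x')a(x')\,d\pi(x')=\langle u,\phi(x)\rangle\le B.$$

Let $f=\langle v,\phi\rangle$ and $w=\int af\phi\,d\pi$. From $f(x)f(x')\le\frac12(f(x)^2+f(x')^2)$ and the symmetry of $K$,

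$$\|w\|^2\le\iint a(x)f(x)^2K(x,x')a(x')\,d\pi(x')\,d\pi(x)\le B\int af^2d\pi.$$

Since $\int af^2d\pi=\langle v,w\rangle\le\|v\|\|w\|$, the claim follows. □

### 4.2 A Bound up to a Constant Factor

To turn item 2 into an exponential tail, we need a deterministic lemma on the deletion of several examples at once.

**Lemma 3** *Let $\phi_1,\dots,\phi_N$ be nonzero vectors of a Euclidean space, and let $b_i\in\mathbb R$ and $\rho_i\ge0$. Let $\mathcal J$ be a family of subsets of $\{1,\dots,N\}$. Suppose that each $J\in\mathcal J$ comes with numbers $\alpha_i^J$ such that, with $u^J=\sum_i\alpha_i^J\phi_i$ and $r_i^J=b_i-\langle u^J,\phi_i\rangle$,*

$$\alpha_i^J=0\ \text{ for }i\in J,\qquad\alpha_i^J\in\partial(r_i^J)\ \text{ for }i\notin J.$$

*Set $z_i^J=\rho_i[r_i^J]_+$ and*

$$W_J=e^{-|J|/2}\Big(\prod_{j\in J}\min\{z_j^J,\tfrac14\}\Big)\exp\Big(-2\sum_{i\notin J}\big(z_i^J+\rho_i\alpha_i^J\|\phi_i\|^2\big)\Big).$$

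*Then $\sum_{J\in\mathcal J}W_J\le1$.*

Appendix A contains the proof. We apply the lemma with a weight function $\omega$, which will be chosen in Section 4.3.

**Proposition 1** *Fix a measurable $\omega:\mathbb R^d\to[0,1]$, $\varepsilon\in(0,B]$ and $t>0$. With probability at least $1-2e^{-t}$,*

$$nP\big[\omega\min(\ell_{\hat u},\varepsilon)\big]\le8nP_n[\omega\ell_{\hat u}]+8T(\hat u)+16\varepsilon t.$$

**Proof 3** Define two functions of $S$:

$$X=\frac{nP[\omega\min(\ell_{\hat u},\varepsilon)]}{4\varepsilon},\qquad Y=\frac{nP_n[\omega\ell_{\hat u}]+T(\hat u)}{4\varepsilon}.$$

Fix an integer $k\ge0$ and draw $n+k$ independent points from $P$. Apply Lemma 3 to the family of all $k$-element subsets, with $\phi_i=\phi(x_i)$, $b_i=B-\|y_i\|^2$ and $\rho_i=\omega(x_i)/(4\varepsilon)$. For $u^J$, take the output of $ME^2$ on the $n$ points outside $J$, with the multipliers of Lemma 1.

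By item 2 of Lemma 2, the sum in the exponential of $W_J$ is at most the value of $Y$ on these $n$ points. Also,

$$\min\{z_j^J,\tfrac14\}\ge\frac{\omega(x_j)\min(\ell_{u^J}(x_j),\varepsilon)}{4\varepsilon}.$$

Given the points outside $J$, these $k$ lower bounds are independent, each with mean $X/n$. Taking expectations in Lemma 3 gives

$$\binom{n+k}{k}e^{-k/2}\,\mathbb E\big[(X/n)^ke^{-2Y}\big]\le1.$$

Since $\binom{n+k}k\ge n^k/k!$, we get $\mathbb E[X^ke^{-2Y}]/k!\le e^{k/2}$. Multiplying by $4^{-k}$ and summing over $k$,

$$\mathbb E\,e^{X/4-2Y}\le\frac1{1-\sqrt e/4}<2.$$

By Markov's inequality, $X\le8Y+4t$ with probability at least $1-2e^{-t}$. □

### 4.3 Generalization Bound

It remains to remove the factor 8 in front of the empirical risk. From now on, $a$ is the function of Lemma 1 for $\pi=nP$, so it does not depend on $S$. Since $(1-a)\ell_{u^*}=0$, we can write

$$\ell_u-\ell_{u^*}=g_u+h_u,\qquad g_u=a\,(\ell_u-\ell_{u^*}),\qquad h_u=(1-a)\,\ell_u\ge0.$$

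Lemma 2 will control $g_u$ uniformly near $u^*$. The empirical mean of $h_{\hat u}$ will turn out to be so small that a factor 8 on it is harmless.

We use Bousquet's inequality [Bou02]. Let $Z=\sup_f\sum_{i=1}^nf(x_i)$ over a countable class of centered functions with $|f|\le b$ and $Pf^2\le\sigma^2$. Then, with probability at least $1-e^{-t}$,

$$Z\le\mathbb EZ+\sqrt{2t(n\sigma^2+2b\,\mathbb EZ)}+\frac{bt}3\le2\,\mathbb EZ+\sqrt{2tn\sigma^2}+\frac{4bt}3.\tag{7}$$

**Proposition 2** *Let $t>0$ and $\Lambda=B(D+t)$. With probability at least $1-e^{-t}$,*

$$\|\hat u-u^*\|^2+nP_nh_{\hat u}\ \le\ n(P-P_n)g_{\hat u}\ \le\ 24\Lambda.$$

**Proof 4** We have $a\ell_u\ge ar_u$ and $a\ell_{u^*}=ar_{u^*}$. Hence $g_u\ge-a\langle u-u^*,\phi\rangle$, and so $nPg_u\ge-\langle u-u^*,u^*\rangle$. It follows that

$$nF_S(u)-nF_S(u^*)\ge\tfrac12\|u-u^*\|^2-n(P-P_n)g_u+nP_nh_u.$$

Let $u$ lie on the segment $[u^*,\hat u]$. Then $u$ minimizes $F_S$ on $[u^*,u]$. By strong convexity, the left-hand side is at most $-\frac12\|u-u^*\|^2$. Therefore

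$$\|u-u^*\|^2+nP_nh_u\le n(P-P_n)g_u\qquad\text{for all }u\in[u^*,\hat u].\tag{8}$$

Set $\tau=5\sqrt\Lambda$ and

$$Z=\sup\{n(P-P_n)g_u:\ u\in\mathcal U,\ \|u-u^*\|\le\tau\}.$$

By continuity, the supremum may be taken over a countable set. On $\mathcal U$ we have $|g_u|\le B$. Since $|g_u|\le a|\langle u-u^*,\phi\rangle|$ and $a^2\le a$, item 3 of Lemma 2 gives

$$nPg_u^2\le B\|u-u^*\|^2.\tag{9}$$

For fixed $x$, the value $g_u(x)$ is a 1-Lipschitz function of $a(x)\langle u-u^*,\phi(x)\rangle$. Let $\epsilon_1,\dots,\epsilon_n$ be independent random signs. Symmetrization, the contraction principle and item 2 of Lemma 2 give

$$\mathbb EZ\le2\tau\,\mathbb E\Big\|\sum_i\epsilon_ia(x_i)\phi(x_i)\Big\|\le2\tau\sqrt{nP[a^2\|\phi\|^2]}\le2\tau\sqrt{BD}.$$

Apply (7) with $b=2B$ and $n\sigma^2=B\tau^2$. With probability at least $1-e^{-t}$,

$$Z\le\tau\big(4\sqrt{BD}+\sqrt{2Bt}\big)+\tfrac83Bt\le\big(5\sqrt{18}+\tfrac83\big)\Lambda\le24\Lambda.$$

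On this event, suppose that $\|\hat u-u^*\|>\tau$. Applying (8) to the point of the segment at distance $\tau$ from $u^*$ would give $25\Lambda\le24\Lambda$. Thus $\|\hat u-u^*\|\le\tau$, and (8) at $u=\hat u$ proves the claim. □

The two propositions together give our main result.

**Theorem 2** *Let $P$ be any distribution on $\mathbb R^d$. Let $n\ge1$, $B,\lambda,\mu>0$ and $\delta\in(0,1)$, and let $D\le d$ be as in (1). With probability at least $1-\delta$, the output of $ME^2$ satisfies*

$$\boxed{\ |L-\hat L_S|\ \le\ \sqrt{\frac{2v\ln(5/\delta)}{n}}+260\,B\,\frac{D+\ln(5/\delta)}{n}\ }$$

*where $v=\min\{\mathrm{Var}_P(\ell_{\hat u}),\ B\hat L_S\}\le\nu B^2$. On the same event,*

$$F(\hat u)-\min F\le208\,B\,\frac{D+\ln(5/\delta)}{n}.$$

**Proof 5** The inequality $v\le\nu B^2$ follows from item 1 of Lemma 2. Let $t=\ln(5/\delta)$ and $\Lambda=B(D+t)$. We intersect three events: that of Proposition 2, that of Proposition 1 with $\omega=1-a$ and $\varepsilon=B$, and the event

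$$|(P-P_n)\ell_{u^*}|\le\sqrt{\frac{2t\,\mathrm{Var}_P(\ell_{u^*})}n}+\frac{Bt}{3n}.\tag{10}$$

By Bernstein's inequality, (10) fails with probability at most $2e^{-t}$. The total failure probability is at most $5e^{-t}=\delta$.

Proposition 1 gives $nPh_{\hat u}\le8nP_nh_{\hat u}+16\Lambda$, and Proposition 2 gives $nP_nh_{\hat u}\le24\Lambda$. Hence

$$nPh_{\hat u}\le208\Lambda,\qquad n(P-P_n)h_{\hat u}\le184\Lambda.$$

Adding the bound on $g_{\hat u}$, we obtain

$$\big[F(\hat u)-F(u^*)\big]+\big[F_S(u^*)-F_S(\hat u)\big]=(P-P_n)(\ell_{\hat u}-\ell_{u^*})\le\frac{208\Lambda}n.\tag{11}$$

Both brackets are nonnegative. This proves the second claim, and shows that the middle term of (11) is nonnegative.

Next, (9) gives $Pg_{\hat u}^2\le24B\Lambda/n$, while $Ph_{\hat u}^2\le BPh_{\hat u}\le208B\Lambda/n$. By the triangle inequality in $L^2(P)$,

$$\sqrt{\mathrm{Var}_P(\ell_{u^*})}\le\sqrt{\mathrm{Var}_P(\ell_{\hat u})}+\big(\sqrt{24}+\sqrt{208}\big)\sqrt{B\Lambda/n}.$$

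We insert this in (10) and combine with (11). Since $Bt\le\Lambda$ and $\sqrt{48}+\sqrt{416}+\frac13+208<236$,

$$|L-\hat L_S|\le\sqrt{\frac{2t\,\mathrm{Var}_P(\ell_{\hat u})}n}+\frac{236\Lambda}n.\tag{12}$$

Finally, set $\beta=2Bt/n$ and $\eta=236\Lambda/n$. As $\mathrm{Var}_P(\ell_{\hat u})\le BL$, inequality (12) gives $|L-\hat L_S|\le\sqrt{\beta L}+\eta$. Solving for $\sqrt L$ yields $\sqrt L\le\sqrt\beta+(\hat L_S+\eta)^{1/2}$. Therefore

$$|L-\hat L_S|\le\sqrt{\beta\hat L_S}+\beta+\sqrt{\beta\eta}+\eta\le\sqrt{\frac{2tB\hat L_S}n}+\frac{260\Lambda}n.$$

Together with (12), this is the first claim. □

By (6), we have $\min\{B,BD/n\}\le B/n+4\gamma$. Since the gap never exceeds $B$, Theorem 2 implies (3) for $ME^2$, up to the value of the constant. The gain can be polynomial in $n$. Take $\lambda\le B/n$, $d\approx\sqrt n$ and a fixed $\delta$. The stability and pseudo-dimension bounds are then at least of order $B$, whereas Theorem 2 gives $O(B/\sqrt n)$.

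Proposition 1 with $\omega=1$ also bounds the rate of false positives that lie inside the ellipsoid with a margin. For a fixed $\varepsilon\in(0,B]$, with probability at least $1-\delta$, the learned pair $(\mathbf M,R)$ satisfies

$$P\big(y^T\mathbf My\le R-\varepsilon\big)\le\frac8\varepsilon\Big(\hat L_S+\frac{T(\hat u)}n\Big)+\frac{16\ln(2/\delta)}n.$$

The right-hand side can be computed from the sample. For $p$ centers independent of $S$ and a grid of $G$ pairs $(\lambda,\mu)$, each of these bounds holds for all the models at once after replacing $\delta$ by $\delta/(pG)$.

## 5 Tightness of the Bound

We now show that each term of (2) is necessary. We need two elementary estimates, proved in Appendix B.

**Lemma 4**

1. *There is a universal $C_0\ge1$ with the following property. If $N$ is binomial with parameters $n$ and $p\le1/2$, and if $t\ge\ln5$ and $np\ge2C_0t$, then $N\le np-\sqrt{npt/32}$ with probability at least $e^{-t}$.*
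2. *Let $k\ge1280$ and $m\ge1$ be integers with $km\le n/2$. Let $N_1,\dots,N_k$ count how many of $n$ i.i.d. points fall in $k$ disjoint cells of probability $m/n$ each. With probability at least $1/4$, we have both $\sum_jN_j\le km$ and $\sum_j[m-N_j]_+^2\ge km/160^2$.*

**Theorem 3** *There is a universal $c_0>0$ such that the following holds. For all $n,d\ge1$, $B,\lambda,\mu>0$ and $\delta\in(0,1/5]$, there is a finitely supported distribution on $\{\|x-c\|^2\le B\}$ for which, with probability at least $\delta$, the output of $ME^2$ satisfies*

$$L-\hat L_S\ge c_0B\min\Big\{1,\ \frac{D+\ln(1/\delta)}n+\sqrt{\frac{\nu\ln(1/\delta)}n}\Big\}.$$

**Proof 6** Let $t=\ln(1/\delta)>1$. It suffices to obtain a gap of order $B\min\{1,\xi\}$ separately for $\xi=t/n$, $\xi=\sqrt{\nu t/n}$ and $\xi=D/n$, and to keep the distribution that corresponds to the largest of the three. In each construction, the remaining mass is put on the point $x^\circ$ of Section 4.1, whose loss and multiplier are zero.

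*The term $t/n$.* Put mass $p$ on $c$, and let $N$ be the number of copies of $c$ in the sample. Then

$$\mathbf M=\mathbf I,\qquad R=\Big[B-\frac N{2\mu n}\Big]_+,\qquad L-\hat L_S=R\Big(p-\frac Nn\Big).$$

Take $p=1-e^{-t/n}$. With probability $\delta$ we have $N=0$, and the gap is $Bp\ge\frac B2\min\{1,t/n\}$.

*The term $\sqrt{\nu t/n}$.* If $\nu n<4C_0t$, this term is at most $2\sqrt{C_0}\,t/n$, and the first construction applies. Otherwise take $p=\nu/2$ in that construction. On the event of item 1 of Lemma 4, we have $R\ge B-\nu/(4\mu)\ge B/2$. The gap is then at least $\frac B{16}\sqrt{\nu t/n}$.

*The term $D/n$.* Let $k=\lfloor\min\{D,n\}/64\rfloor$. If $k<1280$, then $\min\{1,D/n\}=O(1/n)$, and the first construction applies. Assume that $k\ge1280$. Then $D>1$, and (1) gives

$$k\le d,\qquad k\le\frac B{128\lambda},\qquad k\le\frac{\mu B^2}{64\lambda}.$$

Set

$$s=\frac{B^2}{32\lambda n},\qquad m=\max\Big\{1,\Big\lfloor\frac B{2s}\Big\rfloor\Big\}.$$

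We have $km\le\max\{k,16k\lambda n/B\}\le n/8$. We may therefore put mass $m/n$ on each of the points $c+\frac12\sqrt B\,e_j$, where $e_1,\dots,e_k$ are orthonormal.

Let $N_j$ be the number of copies of the $j$-th point in $S$, and let $A_j\le N_j$ be the sum of their multipliers. By (5), the residual at this point is $R-B/4-sA_j$. It is nonnegative whenever $A_j>0$, so $A_j\le B/s$. Using (5) again,

$$B-R\le\frac{kB}{2\mu ns}=\frac{16k\lambda}{\mu B}\le\frac B4.$$

Define $\psi(z)=[R-B/4-sz]_+$. The loss at the $j$-th point equals $\psi(N_j)$. Indeed, $A_j=N_j$ if the residual is positive, and both quantities are zero otherwise. Hence

$$n(L-\hat L_S)=\psi(m)\sum_j(m-N_j)+\sum_j(m-N_j)\big(\psi(N_j)-\psi(m)\big).\tag{13}$$

Every term of the last sum is nonnegative, because $\psi$ is nonincreasing. Moreover, for every integer $z\in[0,m]$,

$$\psi(z)-\psi(m)\ge\frac B{4m}(m-z).$$

To check this, recall that $R-B/4\ge B/2$. If $s\le B/2$, then $B/4\le sm\le B/2$, and $\psi$ is affine with slope $-s$ on $[0,m]$. If $s>B/2$, then $m=1$ and $\psi(0)-\psi(1)\ge B/2$.

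The event of item 2 of Lemma 4 has probability at least $1/4>\delta$. On this event, (13) gives

$$n(L-\hat L_S)\ge\frac B{4m}\sum_j[m-N_j]_+^2\ge\frac{Bk}{4\cdot160^2}.$$

Since $k\ge\min\{D,n\}/128$, the proof is complete. □

For $\delta\le1/5$ we have $\ln(5/\delta)\le2\ln(1/\delta)$, so Theorems 2 and 3 together establish (2). When $c=0$ and $B\ge1$, the distributions above also satisfy the boundedness assumption of [MBB+18a].

## 6 Conclusion

We have determined the worst-case generalization gap of $ME^2$, up to universal constants, jointly in $n$, $d$, $B$, $\lambda$, $\mu$ and $\delta$. The result settles the role of the dimension, which Theorem 1 left in the $1/\sqrt n$ term. The dimension enters only the $1/n$ term, it does so linearly, and it stops mattering beyond $\nu B/(2\lambda)$. The result also shows that lowering $\mu$ never worsens the order of the worst-case gap, although it makes the algorithm less stable.

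Our numerical constants are not optimized, and they are too large for Theorem 2 to be a useful certificate on small samples. Two further questions remain open. The first is whether $BD$ can be replaced in Theorem 2 by the observed quantity $T(\hat u)$, as it is in Proposition 1. The second is the exact behavior of the false positive rate without a margin, which the hinge risk does not control.

## Références

[BBM05] P. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33(4):1497–1537, 2005.

[BE02] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[BKZ20] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *COLT*, 2020.

[Bou02] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334(6):495–500, 2002.

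[CG21] M. C. Campi and S. Garatti. A theory of the risk for optimization with relaxation and its application to support vector machines. *Journal of Machine Learning Research*, 22, 2021.

[Dew26] P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

[FV19] V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *COLT*, 2019.

[HK26] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[JH99] T. Jaakkola and D. Haussler. Probabilistic kernel regression models. In *AISTATS*, 1999.

[KB80] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34(1):13–18, 1980.

[MBB+18a] G. Metzler, X. Badiche, B. Belkasmi, S. Canu, E. Fromont, A. Habrard, and M. Sebban. Apprentissage de sphères maximales d'exclusion avec garanties théoriques. *CAp 2017*, version of 19 April 2018.

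[MBB+18b] G. Metzler, X. Badiche, B. Belkasmi, E. Fromont, A. Habrard, and M. Sebban. Learning maximum excluding ellipsoids from imbalanced data with theoretical guarantees. *Pattern Recognition Letters*, 112:310–316, 2018.

[NN26a] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

[NN26b] T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.

[SSS08] K. Sridharan, S. Shalev-Shwartz, and N. Srebro. Fast rates for regularized objectives. In *NIPS*, 2008.

[VB15] N. Verma and K. Branson. Sample complexity of learning Mahalanobis distance metrics. In *NIPS*, 2015.

[Zha03] T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 15(6):1397–1437, 2003.

## A Proof of Lemma 3

As in [HK26], we bound the entropy of a random deletion set by revealing its coordinates one at a time. Here the coordinate to reveal is found through a second-order optimality condition.

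**Proof 7** Discard the sets with $W_J=0$, and assume that some set remains. Then $\rho_j>0$ and $r_j^J>0$ whenever $j\in J$.

Let $J$ be random with law $Q$ on $\mathcal J$. We drop the superscript $J$ and write $\sigma_i=\mathbf 1_{i\in J}$ and $\bar z_i=\min\{z_i,\frac14\}$. Define

$$q_i=\mathbb E\sigma_i,\qquad m_i=\rho_i\|\phi_i\|^2\,\mathbb E\alpha_i,$$

$$G_i(Q)=\mathbb E[\sigma_i\ln\bar z_i]-2\,\mathbb E[(1-\sigma_i)z_i]-2\sqrt{q_im_i},$$

where $\sigma_i\ln\bar z_i=0$ if $\sigma_i=0$. Each $G_i$ is continuous in $Q$. It is also convex, because the geometric mean is concave. Let $H$ be the Shannon entropy and $H_2$ the binary entropy, both in nats.

**Claim.** *If the members of a nonempty subfamily $\mathcal J'\subseteq\mathcal J$ all agree outside a set $A$ of indices, then every law $Q$ on $\mathcal J'$ satisfies*

$$\Gamma_A(Q):=H(Q)+\sum_{i\in A}G_i(Q)\le0.$$

The claim implies the lemma. Take $A=\{1,\dots,N\}$ and $Q(J)$ proportional to $W_J$. Since $2\sqrt{q_im_i}\le q_i/2+2m_i$,

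$$\ln\sum_JW_J=H(Q)+\mathbb E\ln W_J\le\Gamma_A(Q)\le0.$$

We prove the claim by induction on $|A|$. If $A$ is empty, $Q$ is a point mass and $\Gamma_A(Q)=0$. Otherwise, by compactness, we may assume that $Q$ maximizes $\Gamma_A$ among the laws on $\mathcal J'$.

For $i\in A$, the chain rule for entropy, the convexity of the $G_j$ and the induction hypothesis give

$$\Gamma_A(Q)\le H_2(q_i)+G_i(Q)+\mathbb E\,\Gamma_{A\setminus\{i\}}\big(Q(\cdot\mid\sigma_i)\big)\le H_2(q_i)+G_i(Q).$$

It therefore suffices to derive a contradiction from the assumption

$$H_2(q_i)+G_i(Q)>0\quad\text{for all }i\in A.\tag{14}$$

*Step 1: deleting an index raises its mean residual.* Let $i\in A$. If $q_i=0$, the left-hand side of (14) is nonpositive. If $q_i>1/2$, it is at most $\ln2-q_i\ln4<0$. Hence $0<q_i\le1/2$, and in particular $\rho_i>0$. Set

$$\xi_i=\mathbb E[\bar z_i\mid\sigma_i=1],\qquad\eta_i=\mathbb E[z_i\mid\sigma_i=0],\qquad\Delta_i=\rho_i\big(\mathbb E[r_i\mid\sigma_i=1]-\mathbb E[r_i\mid\sigma_i=0]\big).$$

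Since $r_i>0$ when $\sigma_i=1$, and $z_i\ge\rho_ir_i$ always, we have $\Delta_i\ge\xi_i-\eta_i$. Jensen's inequality and $H_2(q)\le q\ln(e/q)$ give

$$H_2(q_i)+\mathbb E[\sigma_i\ln\bar z_i]\le q_i\ln(e\xi_i/q_i)\le\xi_i.$$

As $2(1-q_i)\ge1$, assumption (14) implies

$$\Delta_i\ge\xi_i-\eta_i>2\sqrt{q_im_i}.\tag{15}$$

So $r_i$ is not constant under $Q$, and $V:=\mathbb E\|u-\mathbb Eu\|^2$ is positive.

*Step 2: an upper bound on $V$.* From $u=\sum_i\alpha_i\phi_i$ we get

$$V=\sum_{i=1}^N\mathrm{Cov}(\alpha_i,\langle u,\phi_i\rangle)=-\sum_{i=1}^N\mathrm{Cov}(\alpha_i,r_i).$$

Given $\sigma_i=1$, the covariance of $\alpha_i$ and $r_i$ is zero, since $\alpha_i=0$. Given $\sigma_i=0$, it is nonnegative, since $\partial$ is monotone. Thus the indices outside $A$, for which $\sigma_i$ is constant, contribute at most zero to $V$. The indices with $\mathbb E\alpha_i=0$ contribute zero.

Let $A_+=\{i\in A:\mathbb E\alpha_i>0\}$. This set is nonempty because $V>0$. For $i\in A_+$, put

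$$\theta_i=-\rho_i\,\frac{\mathrm{Cov}(\alpha_i,r_i)}{\mathbb E\alpha_i}.$$

The law of total covariance gives

$$\mathrm{Cov}(\alpha_i,r_i)\ge\mathrm{Cov}\big(\mathbb E[\alpha_i\mid\sigma_i],\mathbb E[r_i\mid\sigma_i]\big)=-\frac{q_i\Delta_i\,\mathbb E\alpha_i}{\rho_i}.$$

We have therefore shown that

$$\theta_i\le q_i\Delta_i\quad(i\in A_+),\qquad V\le\sum_{i\in A_+}\frac{m_i\theta_i}{\rho_i^2\|\phi_i\|^2}.\tag{16}$$

*Step 3: a lower bound on $V$.* For a unit vector $w$ and small $|s|$, consider the law

$$Q_s(J)=Q(J)\big(1+s\langle w,u^J-\mathbb Eu\rangle\big).$$

It has the same support as $Q$. The second derivative of $H(Q_s)$ at $s=0$ is $-\mathrm{Var}\langle w,u\rangle$.

The two expectations in $G_i$, as well as $q_i$ and $m_i$, are affine in $s$. For $i\in A\setminus A_+$, the quantity $m_i$ stays equal to zero. For positive affine functions $q$ and $m$,

$$(-2\sqrt{qm})''=\tfrac12\sqrt{qm}\,\Big(\frac{q'}q-\frac{m'}m\Big)^2.$$

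Set $\zeta_i=\sigma_i/q_i-\alpha_i/\mathbb E\alpha_i$. Since $s=0$ maximizes $\Gamma_A(Q_s)$,

$$\mathrm{Var}\langle w,u\rangle\ge\sum_{i\in A_+}\tfrac12\sqrt{q_im_i}\ \mathrm{Cov}(\zeta_i,\langle w,u\rangle)^2.$$

We sum this inequality over an orthonormal basis of vectors $w$. We then use $\|\mathrm{Cov}(\zeta_i,u)\|\ge|\mathrm{Cov}(\zeta_i,r_i)|/\|\phi_i\|$ and $\rho_i\mathrm{Cov}(\zeta_i,r_i)=(1-q_i)\Delta_i+\theta_i$. This gives

$$V\ge\sum_{i\in A_+}\frac{\frac12\sqrt{q_im_i}\,\big((1-q_i)\Delta_i+\theta_i\big)^2}{\rho_i^2\|\phi_i\|^2}.\tag{17}$$

*Step 4: the two bounds are incompatible.* We check that each numerator in (17) is strictly larger than $m_i\theta_i$. This is clear if $\theta_i<0$. It holds if $\theta_i=0$ because $\Delta_i>0$.

Suppose that $\theta_i>0$. The function $\theta\mapsto((1-q_i)\Delta_i+\theta)^2/\theta$ decreases on $(0,(1-q_i)\Delta_i]$, and $\theta_i\le q_i\Delta_i\le(1-q_i)\Delta_i$. Its value at $\theta_i$ is thus at least its value at $q_i\Delta_i$, which is $\Delta_i/q_i$. By (15), the numerator is at least

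$$\tfrac12\sqrt{q_im_i}\ \frac{\Delta_i}{q_i}\,\theta_i>m_i\theta_i.$$

Hence (17) contradicts (16). Assumption (14) is false, and the claim follows. □

## B Proof of Lemma 4

**Proof 8** *Item 1.* A standard normal variable is below $-1/\sqrt2$ with probability greater than $0.23$. By the Berry–Esseen theorem, there is a universal $C_0\ge1$ such that a binomial variable with $p\le1/2$ and mean $\bar m\ge C_0$ is at most $\bar m-\frac12\sqrt{\bar m}$ with probability at least $1/5$.

Let $k=\lfloor t/\ln5\rfloor$, so that $t/4\le k\le t\le n$. Split the $n$ trials into $k$ blocks of size at least $n/(2k)$. The count of each block has mean at least $np/(2k)\ge C_0$. With probability at least $5^{-k}\ge e^{-t}$, every block shows the deficit above. In that case,

$$np-N\ge\frac k2\sqrt{\frac{np}{2k}}\ge\sqrt{\frac{npt}{32}}.$$

*Item 2.* The variable $X=m-N_j$ is centered, with variance $\sigma^2\ge m/2\ge1/2$. Its fourth moment is at most $3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives $\mathbb E|X|\ge\sigma/\sqrt5$, so $\mathbb E[X]_+\ge\sigma/\sqrt{20}$. By the Paley–Zygmund inequality, the event

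$$E_j=\big\{m-N_j\ge\sqrt{m/160}\big\}$$

has probability at least $1/80$.

For $i\ne j$, the conditional probability of $E_j$ given $N_i$ is nondecreasing in $N_i$, while the indicator of $E_i$ is nonincreasing in $N_i$. The indicators therefore have nonpositive covariances. The number $U$ of events $E_j$ that occur thus satisfies $\mathrm{Var}\,U\le\mathbb EU$ and $\mathbb EU\ge k/80$. Chebyshev's inequality gives

$$\Pr(U<k/160)\le320/k\le1/4.$$

Finally, $\sum_jN_j$ is binomial with integer mean $km$, which is therefore a median [KB80]. With probability at least $\frac12-\frac14$, we have both $\sum_jN_j\le km$ and $U\ge k/160$. The second inequality implies $\sum_j[m-N_j]_+^2\ge km/160^2$. □
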